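# One A Priori Spanning Tree for Every Presence Probability: Constant Expected Ratio to Re-optimization in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probabilistic minimum spanning tree (PMST) problem a tree is fixed in advance, and a random set of present points is served by the subtree that spans it. We compare this subtree, instance by instance, with the optimal Steiner tree of the present points. We prove that every complete graph with metric lengths has one spanning tree whose expected ratio is bounded by an absolute constant, simultaneously for every common presence probability $p$. The tree can be found in polynomial time. More generally, fix a distribution on the points and a number $q\ge1$. Then one tree keeps the $q$-th moment of the ratio below a constant depending only on $q$, on samples of $k$ independent points, for all $k>q$. We show that this is impossible for $2\le k\le q$.

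**Key words:** A priori optimization, probabilistic minimum spanning tree, re-optimization, average distortion, concave cost flows.

## 1 Introduction

A spanning tree may be required to be short as a whole, or to join pairs of points by short paths. The PMST problem of Bertsimas [3] interpolates between these requirements. Each point is present independently with probability $p$, and we pay for the part of a fixed tree that connects the present points. At $p=1$ this is the minimum spanning tree (MST) problem. As $p\to0$ it becomes the network design problem, whose objective is the sum of all pairwise distances.

The a priori tree was proposed in [3] as a substitute for re-optimizing every instance. In this paper we ask whether it can be competitive on a typical instance, and whether it can be so without knowledge of $p$. For complete graphs with metric lengths we show that a single tree does both, up to a constant factor.

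Two lines of earlier work are closest. The first compares expected costs. Constant factor guarantees for rooted a priori trees and tours were obtained by Karger and Minkoff [7], Garg, Gupta, Leonardi and Sankowski [4], and Shmoys and Talwar [11]. The paper [4] also considers the expectation of the ratio, for trees built online. Goel and Post [5] constructed one rooted tree that is within a constant factor of optimal for all concave edge costs. This controls the ratio of expectations for all $p$.

The second line controls the expectation of the ratio, but only for pairs. Abraham, Bartal and Neiman [1] found spanning trees whose distortion has bounded $q$-th moment for $q<2$, and showed that this range is best possible. Bartal, Filtser and Neiman [2] combined constant average distortion with nearly minimum total length, which settles the two ends $p\to0$ and $p=1$.

We cover every $p$ between these ends, and we determine the range of bounded moments for every sample size. The theorems of [1], [2] and [5] hold for spanning trees of arbitrary graphs, whereas our tree may use any pair of points as an edge.

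In section 2 we discuss the criterion and state the main results. In section 3 we treat a single length scale, where we show that the minimizer of a suitable strictly concave flow cost rarely separates nearby points. In section 4 we decompose a general metric space into such pieces, and in section 5 we compare the resulting tree with re-optimization. Section 6 contains the lower bound and the algorithm, and section 7 some remaining questions.

## 2 Discussion of the Criterion and Statement of the Results

Let $(V,d)$ be a metric space with $n\ge2$ points, and let $T$ be a spanning tree of the complete graph on $V$. We write $d_T$ for distance in $T$, and $d(H)$ for the total length of an edge set $H$. For $S\subseteq V$ we consider three lengths:

1. $L_T(S)$, the length of the smallest subtree of $T$ containing $S$.
2. $L_{MST}(S)$, the length of an MST of $S$.
3. $L_{St}(S)$, the length of a minimum Steiner tree of $S$, which may use other points of $V$.

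Define
$$\rho_T(S)=L_T(S)/L_{St}(S)\quad\text{if }|S|\ge2,\qquad \rho_T(S)=0\quad\text{otherwise.}$$
Since $L_{St}\le L_{MST}$, an upper bound on $\rho_T$ applies to both re-optimization strategies.

Neither kind of earlier guarantee bounds $E[\rho_T]$. If one point is very far from the others, every tree that has it as a leaf has ratio of expectations close to 1, however poorly it serves the instances without that point. For the second kind, take the comb in the $\sqrt n\times\sqrt n$ grid. It is an MST and has constant average distortion, yet its ratio on $\sqrt n$ random points is of order $n^{1/4}$.

Let $\mu$ be a probability distribution on $V$ with positive masses. Let $X_1,X_2,\dots$ be independent with law $\mu$, and put $S_k=\{X_1,\dots,X_k\}$.

**Theorem 1**

For every real $q\ge1$ there is a constant $C_q$ such that every finite metric space with a distribution $\mu$ has a spanning tree $T$ satisfying
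$$E[\rho_T(S_k)^q]\le C_q\qquad\text{for all integers }k>q. \tag{1}$$
The same tree satisfies $E[L_T(S_k)]\le C_qE[L_{St}(S_k)]$ for all $k$.

Theorem 10 shows that the condition $k>q$ cannot be relaxed. For the PMST problem we obtain the following.

**Theorem 2**

There is an absolute constant $C$ such that every finite metric space has a spanning tree $T$ with the following property. For every $p\in(0,1]$, if $S$ contains each point independently with probability $p$, then
$$E\big[\rho_T(S)\,\big|\,|S|\ge2\big]\le C\qquad\text{and}\qquad E[L_T(S)]\le C\,E[L_{St}(S)].$$

Proof:

Apply theorem 1 with $q=1$ and $\mu$ uniform. For $p<1$, the set $S$ has the law of $S_J$, where $J$ is an independent Poisson variable with mean $-n\ln(1-p)$. Hence
$$E[\rho_T(S)]\le C_1\Pr\{J\ge2\}\le2C_1\Pr\{|S|\ge2\}.$$
The second inequality follows by averaging over $J$, and the case $p=1$ follows by continuity. •

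For unequal probabilities $p_i\in(0,1)$, take $\mu(i)$ proportional to $-\ln(1-p_i)$. One tree then has $E[\rho_T(S)]\le C_1$ for all the probability vectors $(1-(1-p_i)^t)_i$, $t>0$.

Visiting $S$ in the depth first order of $T$ costs at most $2L_T(S)$. Both theorems therefore also hold for one a priori tour compared with the re-optimized tour.

To prove theorem 1 we fix
$$h=\lfloor q\rfloor+1,\qquad q_1=\frac{q+h}2,\qquad \gamma=\frac{1-q_1/h}{100h},\qquad Q=\frac{4h}{\gamma},\qquad \eta=\frac{\gamma}{20h}.$$
The notation $\lesssim$ and the letter $C$ stand for constants that depend only on $q$.

## 3 A Tree for a Single Scale

A *cell* is a metric space $N\cup\{r\}$ of diameter at most 2, with $d(v,r)\ge1/2000$ for all $v\in N$, together with a positive probability distribution $\nu$ on $N$.

For a spanning tree rooted at $r$, let $P(v)$ be the path from $v$ to $r$. The *load* of an edge is $x_e=\nu\{v:e\in P(v)\}$. Put
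$$R^*(m)=\min_T\sum_{e\in T}d(e)\min(x_e,m).$$

**Theorem 3**

Every cell has a spanning tree $T$ with the following two properties.

(a) For every $m>0$ there is an edge set $H$, empty if $m\ge1$, such that $\ell(v)=d(P(v)\setminus H)$ satisfies
$$m\,d(H)+\int(\ell+\ell^Q)\,d\nu\lesssim R^*(m).$$

(b) Let $0<\delta,\lambda\le1$. Let $\omega\le\nu^{\otimes h}$ be a measure on $N^h$, supported on tuples of diameter at most $\delta$, such that $\omega(U^h)\le\lambda\,\nu(U)^h$ for all $U\subseteq N$. Then
$$\int L_T(S)^h\,d\omega(S)\lesssim(\lambda\delta^h)^{1-\gamma}.$$

Property (a) will serve large instances and property (b) small ones. The rest of this section proves the theorem.

### 3.1 The Cost Function

We use Theorem 4.4 of Goel and Post [5]. Given a rooted graph with integer demands, one can find in deterministic polynomial time a tree whose routing cost is within a factor 56 of optimal for every concave nondecreasing edge cost $f$ with $f(0)=0$.

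Rounding the masses up to multiples of the smallest one changes every load by at most a factor 2. So there is a tree $T_0$, with loads $a_e$, such that $\sum_e d(e)\min(a_e,m)\le112R^*(m)$ for all $m$. Put $a_e=0$ for pairs outside $T_0$, and define
$$R(m)=m+\sum_ed(e)\min(a_e,m),\qquad\theta(m)=R(m)^{-\eta}.$$

The edges at the root show that $R^*(m)\ge m/2000$ for $m\le1$. Thus $R(m)\lesssim R^*(m)$ in this range. For $m\ge1$ we have $R^*(m)=R^*(1)\le2$.

The function $R$ is concave and increases from 0 to $\infty$. Consequently $\theta$ decreases, $m\theta(m)$ increases, and
$$\theta(1)\ge\tfrac12,\qquad\theta(m)\le m^{-\eta},\qquad\theta(s)\le(M/s)^\eta\,\theta(M)\quad(s\le M).$$

To every pair $e$ we assign the concave increasing function
$$f_e(x)=\int_0^x\Big[\theta(\max(a_e,s))+(1-s^\eta)_+\Big]ds.$$
The first term gives small flows a discount on the heavily loaded edges of $T_0$. The second makes $f_e$ strictly concave on $[0,1]$. The preceding inequalities give
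$$\theta(\max(a_e,x))\le f_e'(x)\le f_e(x)/x\le4\,\theta(\max(a_e,x)). \tag{2}$$

The cost of a flow $y$ is $\sum_ed(e)f_e(|y_e|)$. It is subadditive under addition of flows.

Among the flows that send $\nu$ to $r$, some tree flow has minimum cost. Indeed, if we push flow around a cycle in the support, the cost is nonnegative and concave in the amount pushed until an edge empties. So one direction removes an edge at no loss.

**We let $T$ be a tree of minimum cost.** We write $x_e$ for its loads and $w_e=\max(a_e,x_e)$. For a measure $\nu'$ on $N$, let $\Phi(\nu')$ be the cost of sending $\nu'$ to $r$ along $T$. The function $\Phi$ is concave.

### 3.2 Consequences of Optimality

Define $\Psi(M)=\sum_{e\in T_0}d(e)\,\theta(a_e)\min(a_e,M)$. Then
$$\Psi(M)\lesssim R(M)^{1-\eta}. \tag{3}$$
Indeed, the edges with $a_e>M$ contribute at most $\theta(M)R(M)$. For $j\ge0$, the edges with $2^{-j-1}<R(a_e)/R(M)\le2^{-j}$ have $\sum d(e)a_e\le2^{-j}R(M)$, so their contributions are bounded by a geometric series.

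Put $K=8^{1/\eta}$.

**Proposition 4**

1. If $R(M)=KR(m)$, then $\theta(m)\sum_{e\in T:\,w_e\le m}d(e)x_e\lesssim\Psi(M)$.
2. If $\nu'$ arises from $\nu$ by a transport within $N$ whose total mass times distance is at most $W$, then $\Phi(\nu)-\Phi(\nu')\lesssim W^{1-\eta}$.
3. Let $u'$ be an ancestor of $u$, and suppose the edges between them have load at least $s$. Then the sum of $d(e)\theta(w_e)$ over these edges is at most $4\theta(s)d(u,u')$.

The rounding in the proof is a form of the redistribution step of Gupta, Kumar, Pál and Roughgarden [6]. Part 2 is analogous to the comparison between branched transport and Wasserstein distance in [8].

Proof:

Lay out the masses $\nu(v)$ as consecutive intervals, in depth first order of $T_0$. Take a grid of spacing $M$ with a uniformly random shift. For each grid point in the interval of $v$, place a particle of mass $M$ at $v$. The resulting measure $\tilde\nu$ has mean $\nu$.

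The nodes below an edge $e$ of $T_0$ occupy an interval of length $a_e$. Their total mass therefore changes, in absolute value, by at most $2\min(a_e,M)$ on average. By (2), the flow on $T_0$ that turns $\nu$ into $\tilde\nu$, with $r$ absorbing the imbalance, has expected cost at most $8\Psi(M)$. Optimality of $T$ gives
$$\Phi(\nu)-E[\Phi(\tilde\nu)]\le8\Psi(M).$$

By Jensen's inequality every edge contributes a nonnegative amount to the left side. The rounded load $\tilde x_e$ is a multiple of $M$, so
$$E[f_e(\tilde x_e)]\le x_ef_e(M)/M\le4x_e\theta(M).$$
In part 1 the last expression equals $x_e\theta(m)/2$, while $f_e(x_e)\ge x_e\theta(m)$ if $w_e\le m$. This proves part 1.

For part 2, let each particle jump to a destination drawn from the transport plan before it is sent along $T$. The jumps cost at most $4\theta(M)W$ on average, and the measure after the jumps has mean $\nu'$. Thus
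$$\Phi(\nu)\le8\Psi(M)+4\theta(M)W+\Phi(\nu').$$
Choose $M$ with $R(M)=W$ and use (3).

For part 3, send $s$ units directly from $u$ to $u'$. By (2) this saves at least $s\,d(e)\theta(w_e)$ on each edge between them, and costs at most $4s\,\theta(s)d(u,u')$. •

### 3.3 Proof of Property (a)

It suffices to treat $m\le1$. Let $H=\{e\in T:w_e>m\}$, which is empty for $m=1$. Part 1 of proposition 4 and (3) give $\int\ell\,d\nu\lesssim R(m)$.

We next show that $d(H)\lesssim R(m)/m$. This is immediate for the edges with $a_e>m$. For the others, define $m_i$ for $i\ge0$ by $R(m_i)=K^iR(m)$, and put
$$b_i=\frac{R(m_i)}{m_i},\qquad\psi_i=\frac{\Psi(m_i)}{R(m_i)^{1-\eta}}\lesssim1.$$
The $b_i$ are nonincreasing. Hence $m_{i+1}\ge Km_i$, while $\theta(m_{i+1})=\theta(m_i)/8$.

Apply part 1 with $m_{i+1}$ and $m_{i+2}$. The edges with $a_e\le m$ and $m_i<x_e\le m_{i+1}$ then have total length
$$\lesssim\psi_{i+2}b_i\le\psi_{i+2}b_{i+2}+C(b_i-b_{i+2}).$$
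The differences sum to at most $2b_0$. For the remaining terms,
$$\sum_{i\ge0}\psi_ib_i=\sum_{e\in T_0}d(e)\sum_{i\ge0}\frac{\theta(a_e)\min(a_e,m_i)}{\theta(m_i)\,m_i}.$$
The terms of the inner sum are at most 1, and they decay geometrically as $m_i$ moves away from $a_e$ in either direction. The inner sum is therefore $\lesssim1$ if $a_e>m$, and $\lesssim a_e\theta(a_e)/(m\theta(m))$ otherwise. The total is $\lesssim b_0+\Psi(m)/(m\theta(m))\lesssim b_0$, as required.

In particular, for all $m\le1$,
$$\sum_{e\in T}d(e)\min(x_e,m)\lesssim R(m). \tag{4}$$

It remains to bound the higher moment. For $t\ge1$ choose $s$ with $R(s)=t^{-1/\eta}R(m)$, so that $\theta(s)=t\,\theta(m)$. By part 3 with $u'=r$, the edges of $P(v)\setminus H$ with load at least $s$ have total length at most $8t$. By (4), the length of the edges of $P(v)$ with smaller load has mean $\lesssim R(s)$. Markov's inequality gives
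$$\nu\{\ell>9t\}\lesssim t^{-1-1/\eta}R(m).$$
Since $Q\le1/\eta$, summing over $t=1,2,4,\dots$ and using the bound on $\int\ell\,d\nu$ gives $\int\ell^Qd\nu\lesssim R(m)$. •

### 3.4 Proof of Property (b)

Put $\zeta=\lambda\delta^h$, so that $\zeta\le\delta$. Note that $\omega$ has total mass at most $\lambda$. Let $M_0$ be the power of two in $(\zeta^2/6,\zeta^2/3]$. Call an edge *light* if its load is at most $M_0$, and let $\ell_0(v)$ be the length of the light edges of $P(v)$.

**Step 1: light edges.** Let $A\subseteq N$ have diameter at most $2\delta$ and mass $b\ge\zeta^2$. Move all the mass of $A$ to one point of $A$, drawn from $\nu/b$. Expected loads do not change, so the expected cost of no edge increases.

Consider a light edge whose load is $x_e=x'+y$, where $y$ comes from $A$. Per unit length its expected cost falls by
$$f_e(x'+y)-f_e(x')-\frac yb\big[f_e(x'+b)-f_e(x')\big]\ge y\Big(\frac{b^\eta}{1+\eta}-x_e^\eta\Big)\gtrsim y\,b^\eta.$$
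Here we kept only the second term in the definition of $f_e$, and used $x_e\le b/3$.

Part 2 of proposition 4 now gives $b^\eta\int_A\ell_0\,d\nu\lesssim(b\delta)^{1-\eta}$. So the average of $\ell_0$ over $A$ is at most $C\zeta^{-5\eta}\delta$.

It follows that the set $N_0=\{\ell_0>C\zeta^{-5\eta}\delta\}$ has mass less than $\zeta^2$ in every ball of radius $\delta$. Since $h\ge2$, the tuples that meet $N_0$ have $\omega$-measure at most $h\zeta^2$. Property (a) with $m=1$ shows that $\int L_T^{2h}d\nu^{\otimes h}\lesssim1$. By the Cauchy–Schwarz inequality these tuples contribute $\lesssim\zeta$ to the integral in (b).

**Step 2: reduction to paths of nearly constant load.** For a power of two $M$ with $M_0<M\le1$, consider the edges with load in $(M/2,M]$. Each has at most one such edge directly below it. They therefore form maximal upward paths, which we call the *strands* of class $M$.

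There are at most $2/M$ strands of class $M$, and each $P(v)$ uses at most one of them. There are $\lesssim\log(2/\zeta)$ classes and $\lesssim\zeta^{-2}$ strands in all. By part 3 of proposition 4, any two nodes of a strand satisfy
$$d_T(u,u')\lesssim\zeta^{-2\eta}d(u,u'). \tag{5}$$

For a strand $\sigma$ let $\ell_\sigma(v)=d(P(v)\cap\sigma)$. This is the length of a top segment of $\sigma$. Say that $\sigma$ *splits* a tuple $S$ if $\ell_\sigma$ is zero at one entry of $S$ and positive at another. Let $\Lambda(S)$ be the largest value of $\ell_\sigma(v)$ with $v\in S$ and $\sigma$ splitting $S$, or zero if no strand splits $S$.

In the subtree spanned by $S$, let $L'$ be the total length of the edges that are light or lie on a splitting strand. Then
$$L'\lesssim\sum_{v\in S}\ell_0(v)+\Lambda(S)\log(2/\zeta).$$

Any other edge of this subtree lies on a strand whose top edge has all of $S$ below it. That strand contains the edge just above the lowest common ancestor of $S$, so it is unique. The edges in question form one segment of it. The two ends of the segment are joined to $S$ by disjoint paths counted in $L'$, so they are at distance at most $\delta+L'$. By (5), every tuple in the support of $\omega$ that avoids $N_0$ satisfies
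$$L_T(S)\lesssim\zeta^{-2\eta}\big(\zeta^{-5\eta}\delta+\Lambda(S)\log(2/\zeta)\big). \tag{6}$$

**Step 3: a strand separates few close pairs.** Fix a strand $\sigma$ of class $M$, and numbers $y\ge0$ and $L>0$. Let $A,A'$ be the sets $\{\ell_\sigma\le y\}$ and $\{\ell_\sigma\ge y+L/2\}$, in either order. Put $\epsilon=\zeta^4$.

Let $\beta\le1$ be the largest mass that can be moved from $A$ to $A'$ over distances at most $\delta$, taking at most $\nu(u)$ from each $u\in A$ and bringing at most $\nu(u')/\epsilon$ to each $u'\in A'$. By the max-flow min-cut theorem there are $U\subseteq A$ and $U'\subseteq A'$ with
$$\nu(U)+\nu(U')/\epsilon=\beta,$$
such that every pair in $A\times A'$ at distance at most $\delta$ meets $U\cup U'$.

Let $\xi$ be the change of measure made by this transport. Both $\nu+\xi$ and $\nu-\epsilon\xi$ are probability measures. They arise from $\nu$ at transport costs at most $\beta\delta$ and $\epsilon\beta\delta$. Part 2 of proposition 4 gives
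$$(1+\epsilon)\Phi(\nu)-\epsilon\,\Phi(\nu+\xi)-\Phi(\nu-\epsilon\xi)\lesssim(\epsilon\beta\delta)^{1-\eta}.$$

By concavity every edge contributes a nonnegative amount to the left side. If $\beta>0$, edges of $\sigma$ of total length at least $L/2$ separate $A$ from $A'$, and $\xi$ changes their loads by exactly $\beta$ in absolute value. On these edges all three loads lie in $[0,\min(1,M+\beta)]$, where $f_e'$ decreases at rate at least $\eta(M+\beta)^{\eta-1}$. Hence
$$\epsilon\beta^2(M+\beta)^{\eta-1}L\lesssim(\epsilon\beta\delta)^{1-\eta}.$$

If $\beta>\epsilon$, this implies $\beta/(M+\beta)\le L_0/(2L)$, where $L_0=C\epsilon^{-4\eta}\delta=C\zeta^{-16\eta}\delta$. So for $L\ge L_0$ we always have
$$\nu(U)\le ML_0/L+\epsilon,\qquad\nu(U')\le\epsilon. \tag{7}$$

**Step 4: counting tuples.** Apply step 3 twice, with
$$(A,A')=(\{\ell_\sigma\le L/2\},\{\ell_\sigma\ge L\})\quad\text{and}\quad(A,A')=(\{\ell_\sigma\ge L/2\},\{\ell_\sigma=0\}).$$
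Call the resulting sets $U_1,U_1'$ and $U_2,U_2'$.

Take a tuple of diameter at most $\delta$ that has an entry with $\ell_\sigma\ge L$ and an entry with $\ell_\sigma=0$. Either it meets $U_1'\cup U_2'$, or all its entries lie in $U_1\cup U_2$. By (7) and the hypotheses on $\omega$, such tuples have measure $\lesssim\lambda(ML_0/L)^h+\epsilon$. Summing over the strands,
$$\omega\{\Lambda\ge L\}\lesssim\lambda(L_0/L)^h+\zeta^2\qquad(L\ge L_0).$$

By (5) we have $\Lambda\lesssim\zeta^{-2\eta}$ everywhere. Therefore
$$\int\Lambda^hd\omega\lesssim\lambda L_0^h\log(2/\zeta)+\zeta.$$
With (6) and step 1, this gives
$$\int L_T^h\,d\omega\lesssim\zeta^{1-18h\eta}\log^{h+1}(2/\zeta)\lesssim\zeta^{1-\gamma}.$$
This completes the proof of theorem 3. •

## 4 The Decomposition into Balls

Property (b) loses a small power of $\delta$. The loss is harmless if balls of radius $\delta$ have mass at most a fixed power of $\delta$. We now isolate the balls where this fails and treat them recursively.

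### 4.1 The Construction

A ball $B=B(c,\tau)=\{v:d(c,v)\le\tau\}$ is always given with its center $c_B=c$ and radius $\tau_B=\tau$. Put
$$\alpha(B)=\mu\{v:\tau/2000\le d(c,v)\le3\tau\}.$$
Call $B$ *thin* if
$$\mu\{v:|d(c,v)-\tau|\le s\}\le16\,\alpha(B)\,s/\tau\qquad(0<s\le\tau/4). \tag{8}$$
Radii with a similar property are used in [1].

For every $c$ and $t>0$, some $\tau\in[t,2t]$ gives a thin ball. To see this, restrict the law of $d(c,X_1)$ to $[t/2,3t]$, and let $a$ be its mass. By the Hardy–Littlewood maximal inequality, the $\tau$ for which some interval $[\tau-s,\tau+s]$ has mass above $8as/t$ form a set of length at most $3t/4$. Any other $\tau\in[t,2t]$ satisfies (8).

Let $\operatorname{rad}_m(v)$ be the least radius of a ball about $v$ with mass at least $m$. Fix a point $r$, and start with a thin ball about $r$ that contains $V$. Every ball $B=B(c,\tau)$ with more than one point receives children as follows.

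1. The *central child* $B^\circ$ is a thin ball about $c$ with radius in $[\tau/2000,\tau/1000]$.
2. Put $t_m=10^{-9}\tau m^{20}$. For $m=1,\frac12,\frac14,\dots$ in turn, repeat the following while some $v\in B$ outside the existing children has $\operatorname{rad}_m(v)\le t_m$. Choose such a $v$ with least $\operatorname{rad}_m(v)$, and create a thin ball about $v$ with radius in $[3t_m,6t_m]$. We call it an *outer child of class $m$*.

Every point of $B$ is covered once $m$ is below the smallest mass. The center $v$ of a child of class $m$ survived the earlier rounds. Hence $\mu(B(v,t_{m'}))<m'$ for every power of two $m'\ge2m$. In particular
$$\mu(B(v,t_{2m}))<2m,\qquad\mu(B(v,s))\le2m\,(s/t_m)^{1/20}\quad(s\ge t_m). \tag{9}$$

We write $D\preceq B$ if $D$ is $B$ or a descendant of $B$.

**Proposition 5**

1. A child $D$ of $B$ satisfies $d(c_B,c_D)+500\tau_D<\tau_B$. Distinct siblings with $\tau_D\le\tau_F$ satisfy $d(c_D,c_F)>\tau_F+500\tau_D$. In particular the children of $B$ partition $B$.
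2. The radii of the proper descendants of $B$ sum to at most $\tau_B/500$.
3. If some children of $B$ have radii at most $t$ and centers within $500t$ of one point, their radii sum to at most $8t$.
4. $\sum_B\big[\alpha(B)^{3/2}+\alpha(B)\mu(B)\big]\lesssim1$, the sum being over all balls of the construction.

Proof:

1. The first assertion is clear for the central child. Let $D$ be an outer child of class $m$. Let $F$ be $B$, or $B^\circ$, or an outer child of class $m'\ge2m$.

   If $|d(c_F,c_D)-\tau_F|\le500\tau_D$, then the set in (8) for $F$, with $s=3001t_m$, contains $B(c_D,t_m)$. It therefore has mass at least $m$. But $s/\tau_F\le m/100$ in the first two cases. In the third, $s/\tau_F\le m/(100m')$ and $\alpha(F)<2m'$. Each case contradicts (8). Since $c_D$ lies in $B$ and outside the earlier children, the stated inequalities follow.

   Two children of the same class $m$ have disjoint balls of radius $t_m$ about their centers, each of mass at least $m$. By (9) their centers are more than $t_{2m}-t_m$ apart, which suffices.

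2. There are at most $1/m$ children of class $m$. So the radii of all children sum to at most $\tau_B/999$. Now sum over generations.

3. The central child contributes at most $t$. By (9), at most $2(1001t/t_m)^{1/20}$ of the given children have class $m$. Each has radius at most $6t_m$, and only classes with $t_m\le t/3$ occur. The resulting geometric series is less than $7t$.

4. We first show that an outer ball $F$ properly below an outer ball $D$ of class $m$ has class less than $m$. We may assume that the parent of $F$ is concentric with $D$. Let its radius be $t$.

   If $F$ had class at least $m$, the choice of $c_D$ would give $\operatorname{rad}_m(c_D)\le\operatorname{rad}_m(c_F)\le10^{-9}t$. Also $d(c_D,c_F)>t/2000$. So $B(c_D,2\tau_D)$ would contain two disjoint balls of mass at least $m$, contrary to (9).

   The outer balls of class $m$ are therefore disjoint throughout the construction, and there are at most $1/m$ of them. Each starts a chain of concentric balls. Along this chain a point is counted in at most two of the $\alpha(B)$, so by (9) we have $\sum\alpha(B)\le4m$ and $\mu(B)\le2m$. The chain contributes $\lesssim m^{3/2}$ to the sum in part 4. The chain about $r$ contributes $\lesssim1$, and $\sum_m m^{1/2}$ converges. •

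### 4.2 The A Priori Tree

Call $B\setminus B^\circ$ the *shell* of $B$, and let $\mu_B$ be its mass. A ball with one point has an empty shell. For $v$ in the shell, let $\pi_B(v)$ be the center of the child containing $v$. For all other $v\in V$ put $\pi_B(v)=c_B$.

Each ball with a nonempty shell defines a cell. Its root is $c_B$, its other nodes are the centers of the outer children $D$, their masses are $\mu(D)/\mu_B$, and lengths are divided by $\tau_B$. Let $T_B$ be the tree given by theorem 3.

**The a priori tree $T$ is the union of all the $T_B$.** By induction, the trees $T_D$ with $D\preceq B$ form a spanning tree of $B$. The path from $v\in B$ to $c_B$ consists of the paths from $\pi_D(v)$ to $c_D$, over the balls $D\preceq B$ that contain $v$.

We must show that solving the cells separately loses only a constant factor in total.

**Proposition 6**

Let $S\subseteq B$, and put $Z_D=\pi_D(S)\cup\{c_D\}$. Then
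$$\sum_{D\preceq B}L_{MST}(Z_D)\lesssim L_{St}(S\cup\{c_B\})+\tau_B.$$

Proof:

Only the sets $Z_D$ with at least two points matter. Each of their points is the center of a ball that meets $S$. By part 2 of proposition 5, some closed tour $\Gamma$ through all these points has length at most $2L_{St}(S\cup\{c_B\})+4\tau_B$. Embed $V$ isometrically in $\ell_\infty^n$, and regard $\Gamma$ as a polygonal curve.

Let $\hat D$ be the ball of $\ell_\infty^n$ with center $c_D$ and radius $3\tau_D$. Order the balls $D\preceq B$ by increasing radius. Let $O_D$ be $\hat D$ with every $\hat F$ removed for which $F$ precedes $D$ and is not a child of $D$.

If $F$ is the first ball with $z\in\hat F$, then $z$ can lie in $O_D$ only when $D$ is $F$ or its parent. So no point lies in more than two of the sets $O_D$. It suffices to prove that $L_{MST}(Z_D)$ is at most twice the length of $\Gamma$ inside $O_D$.

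Take distinct $y,y'\in Z_D$ and put $s=d(y,y')\le2\tau_D$. Call $F$ an *obstacle* if $\hat F$ was removed from $\hat D$ and comes within distance $s$ of $y$. Using proposition 5, we bound the total radius of the obstacles in three cases.

(i) *$F$ is properly below a child $G$ of $D$ with $\tau_G\le s$.* These children have centers within $2s$ of $y$. By parts 2 and 3, such obstacles have total radius at most $8s/500$.

(ii) *$F$ is properly below a child $G$ of $D$ with $\tau_G>s$.* Then $d(y,c_G)\le\tau_G+s$, so by part 1 there is only one such $G$. The points $y,y'$ are centers of different children of $D$ at distance $s$, so $y\notin G$. The child $G'$ of $G$ with $F\preceq G'$ therefore satisfies
$$500\tau_{G'}<d(y,c_{G'})\le s+3\tau_{G'}. \tag{10}$$
By part 3 with $t=s/497$, and part 2, such obstacles have total radius at most $s/50$.

(iii) *$F$ is not below $D$.* Then $d(c_F,c_D)\le6\tau_D$. By part 1, $c_F$ lies in the parent of $D$, and in no other sibling with radius at least $\tau_D$. So $F\preceq G'$ for a smaller sibling $G'$ of $D$. Again (10) holds, and the total radius is at most $s/50$.

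The sets $\hat F$ of all obstacles thus have total diameter less than $s/2$. Follow any curve from $y$ to $y'$ until it first reaches distance $s$ from $y$. This part lies in $\hat D$, and its distance from $y$ takes every value in $[0,s]$. Hence it has length at least $s/2$ inside $O_D$. Summing over the points of $Z_D$ in their cyclic order on $\Gamma$ proves the claim. •

**Proposition 7**

Let $B$ be a ball of the construction, and scale lengths so that $\tau_B=1$.

1. If $A$ is $B$ or its shell, then $\int_Ad_T(v,c_B)^Q\,d\mu\lesssim\mu(A)$.
2. Let $k\ge1$ and $\Omega=1+E[L_{St}((S_k\cap B)\cup\{c_B\})]$. There is an edge set $H$ with $d(H)\lesssim\Omega$ such that the length $\ell(v)$ outside $H$ of the path from $v$ to $c_B$ satisfies $k\int_B(\ell+\ell^Q)\,d\mu\lesssim\Omega$.

Proof:

The shells of the balls $j$ generations below $B$ are disjoint, and each lies inside or outside $A$. The radii of these balls are at most $1000^{-j}$. By theorem 3(a) with $m=1$, the part of $d_T(v,c_B)$ that lies in their cells has $L^Q(A)$ norm $\lesssim1000^{-j}\mu(A)^{1/Q}$. Summing over $j$ gives part 1.

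For part 2, fix $D\preceq B$ with a nonempty shell. Put $Z_D=\pi_D(S_k)\cup\{c_D\}$, $z_D=E[L_{MST}(Z_D)]$ and $m=1/(k\mu_D)$. One tree for the cell consists of an MST of $Z_D$, with every other node joined to its nearest point of $Z_D$. Hence
$$\tau_DR^*(m)\le mz_D+E[d(\pi_D(X_{k+1}),Z_D)]/\mu_D.$$

We bound the last term by the sampling argument of [6] and [11]. For each $i\le k$, take the distance from $\pi_D(X_i)$ to the set formed by $c_D$ and the other $k-1$ projected samples. These distances sum to at most $L_{MST}(Z_D)$, since each nonzero one is at most the length of a distinct parent edge. By symmetry, $E[d(\pi_D(X_{k+1}),Z_D)]\le z_D/k$. Thus $R^*(m)\le2mz_D/\tau_D$.

Theorem 3(a) now gives a set $H_D$ with $d(H_D)\lesssim z_D$. If $\tau_D\ell_D(v)$ is the length outside $H_D$ of the path from $\pi_D(v)$ to $c_D$, it also gives
$$k\int(\ell_D+\ell_D^Q)\,d\mu\lesssim z_D/\tau_D.$$
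Let $H=\bigcup H_D$. Then $\ell(v)=\sum_{D\ni v}\tau_D\ell_D(v)$, and the weights $\tau_D$ in this sum total at most 2. By Jensen's inequality $\ell^Q\lesssim\sum_D\tau_D\ell_D^Q$. Finally $\sum_Dz_D\lesssim\Omega$ by proposition 6. •

## 5 Relation of the A Priori Tree and Re-optimization

### 5.1 Instances with a Depot

The point $r$ has so far been arbitrary. If it belongs to every instance, no condition on $k$ is needed.

**Theorem 8**

For every $k\ge1$, the set $S_k^r=S_k\cup\{r\}$ satisfies
$$E[\rho_T(S_k^r)^q]\lesssim1\qquad\text{and}\qquad E[L_T(S_k^r)]\lesssim E[L_{St}(S_k^r)].$$

Proof:

Let $B$ be a ball of the chain about $r$, and put
$$Y_k=L_T(S_k^r\cap B)/\tau_B,\qquad Y_k^*=1+L_{St}(S_k^r\cap B)/\tau_B,\qquad\Omega=E[Y_k^*].$$

Rosenthal's inequality [10] states that independent nonnegative variables satisfy $E(\sum\xi_i)^Q\lesssim(\sum E\xi_i)^Q+\sum E\xi_i^Q$. In the notation of proposition 7, $Y_k\le d(H)+\sum_{i:X_i\in B}\ell(X_i)$. Hence $E[Y_k^Q]\lesssim\Omega^Q$.

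For the lower tail of $Y_k^*$ we use Talagrand [12, Theorem 3.1.1]. For nonempty $A\subseteq V^k$, let $g(x)$ be the least number of indices $i$ with $x_i\notin\{y_i,y_i'\}$, over $y,y'\in A$. Then $E[2^g]\le\Pr(A)^{-2}$.

Take $A=\{Y_k^*\le\Omega/4\}$, if it is nonempty. Combining the Steiner trees for $y$ and $y'$, and joining the remaining points of $B$ directly to $r$, gives $Y_k^*\le\Omega/2+g$. Taking expectations and using Jensen's inequality, we find $\Pr(A)\le2^{-\Omega/4}$. Since $Y_k^*\ge1$, it follows that $E[(Y_k^*)^{-Q}]\lesssim\Omega^{-Q}$. Therefore
$$E[(Y_k/Y_k^*)^{Q/2}]\lesssim1. \tag{11}$$
This is also true for $k=0$.

Let $\mathcal E_B$ be the event that $S_k$ lies in $B$ and meets its shell. These events partition the event $S_k\ne\{r\}$. On $\mathcal E_B$ we have $L_{St}(S_k^r)\ge\tau_B/2000$, so $\rho_T(S_k^r)\lesssim Y_k/Y_k^*$.

Put $o_B=\mu(V\setminus B)$. By (11) and the Cauchy–Schwarz inequality,
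$$E[\rho_T(S_k^r)^q;\mathcal E_B]\lesssim e^{-ko_B/2}.$$
For a second bound we may assume, at the price of a factor $k$, that $X_k$ is in the shell. We have
$$Y_k/Y_k^*\le d_T(X_k,r)/\tau_B+Y_{k-1}/Y_{k-1}^*.$$
Independence, part 1 of proposition 7 and (11) give the bound $\lesssim k\mu_Be^{-ko_B/2}$. Thus
$$E[\rho_T(S_k^r)^q;\mathcal E_B]\lesssim u_B,\qquad\text{where } u_B=\min(1,k\mu_B)\,e^{-ko_B/2}.$$
The intervals $[ko_B,ko_B+k\mu_B)$ are disjoint, so $\sum_Bu_B\lesssim\int_0^\infty e^{-x/2}dx$. This proves the first assertion.

The same two bounds, applied to $Y_k$, give
$$E[L_T(S_k^r);\mathcal E_B]\lesssim u_B\tau_B\Omega\le u_B\big(\tau_B+E[L_{St}(S_k^r)]\big).$$
Moreover $u_B$ is at most twice the probability that $S_k$ meets the shell of $B$. The radii of the balls of the chain whose shells are met sum to at most $4000\max_id(r,X_i)\le4000L_{St}(S_k^r)$. Summing over $B$ proves the second assertion. •

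### 5.2 Instances with Few Points

**Proposition 9**

$E[\rho_T(S_h)^{q_1}]\lesssim1$.

Proof:

If $|S_h|\ge2$, there is a unique ball $B$ that contains $S_h$ and has no child containing it. We bound the contribution of each $B$, scaling lengths so that $\tau_B=1$. We use $L_{St}(S_h)\ge\operatorname{diam}S_h$ throughout.

If $\operatorname{diam}S_h>2^{-13}$, then $\rho_T(S_h)\lesssim\sum_id_T(X_i,c_B)$. All samples lie in $B$, and one lies in its shell. By part 1 of proposition 7 the contribution is $\lesssim\mu_B\,\mu(B)^{h-1}\le\alpha(B)\mu(B)$.

For a power of two $\delta\le2^{-13}$, let $\mathcal F$ be the event that the ball is $B$ and $\delta/2<\operatorname{diam}S_h\le\delta$. Put $a=\alpha(B)+\alpha(B^\circ)$, and note that $\mu_B\le a$. We claim that
$$E[L_T(S_h)^h;\mathcal F]\lesssim a^h\delta^{h-2\gamma h},\qquad\Pr(\mathcal F)\lesssim a^{h-1}\min(a,\delta^{1/20}). \tag{12}$$

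**Case 1: $S_h$ meets $B^\circ$.** Then all samples lie in the set $A$ of (8) for $B^\circ$ with $s=\delta$, and $\mu(A)\lesssim a\delta$. This case has probability $\lesssim(a\delta)^h$.

The set $A$ lies in the shells of $B$ and $B^\circ$. By proposition 7 and Hölder's inequality, $\int_Ad_T(v,c_B)^hd\mu\lesssim a\delta^{1-h/Q}$. The contribution to the expectation in (12) is therefore $\lesssim a^h\delta^{h-h/Q}$.

**Case 2: $S_h$ lies in the shell of $B$.** Let $D$ be a child of largest radius that meets $S_h$. Let $s$ be the least power of two with $s\ge\max(4\delta,\tau_D)$, and let $\mathcal F_s$ be the corresponding event. There are $\lesssim\log(1/\delta)$ values of $s$. On $\mathcal F_s$ the set $\pi_B(S_h)$ has diameter at most $3s\le1$, and
$$L_T(S_h)\le L_{T_B}(\pi_B(S_h))+\sum_id_T(X_i,\pi_B(X_i)). \tag{13}$$

If $s>4\delta$, then $\tau_D>s/2\ge4\delta$. Since $S_h$ meets both $D$ and its complement, it lies in the set of (8) for $D$ with width $\delta$. By (9) we have $\alpha(D)\le2\mu(D)$, so this set has mass at most $64\mu(D)\delta/s$.

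Let $\nu$ be the distribution of the cell of $B$, and put $\lambda=\min(1,(64\delta/s)^h)$. For every set $U$ of nodes of the cell,
$$\Pr\{\mathcal F_s,\ \pi_B(S_h)\subseteq U\}\le\lambda\,\mu_B^h\,\nu(U)^h.$$
This is trivial if $\lambda=1$. Otherwise it follows by summing over the children $D$ with center in $U$.

So theorem 3(b) applies to the law of the projected tuple on $\mathcal F_s$, divided by $\mu_B^h$. The $h$-th moment on $\mathcal F_s$ of the first term in (13) is $\lesssim\mu_B^h\delta^{h(1-\gamma)}$.

For the other terms, proposition 7 applied to the children gives $E[d_T(X_i,\pi_B(X_i))^Q;\mathcal F_s]\lesssim s^Q\mu_B^h$. Also $\Pr(\mathcal F_s)\le\lambda\mu_B^h$. By Hölder's inequality their $h$-th moments are
$$\lesssim\mu_B^hs^h\lambda^{1-h/Q}\lesssim\mu_B^h\delta^{h(1-\gamma)}.$$
Summing over $s$ proves the first bound in (12).

Case 2 has probability at most $\mu_B^h$. If $s=4\delta$, then by (9) the ball of radius $\delta$ about a sample in $D$ has mass $\lesssim\delta^{1/20}$. Thus $\Pr(\mathcal F_s)\lesssim\mu_B^{h-1}\delta^{1/20}$. If $s>4\delta$, then $\mu(D)\lesssim s^{1/20}$, and
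$$\Pr(\mathcal F_s)\le\sum_{D:\,\tau_D\le s}(64\mu(D)\delta/s)^h\lesssim\mu_B^{h-1}s^{1/20}(\delta/s)^h.$$
The sum over $s$ is $\lesssim\mu_B^{h-1}\delta^{1/20}$. This completes the proof of (12).

By (12), $\Pr(\mathcal F)\lesssim a^{h-1/2}\delta^{1/40}$. Hölder's inequality gives
$$E[\rho_T(S_h)^{q_1};\mathcal F]\lesssim a^{3/2}\,\delta^{(1-q_1/h)/40-2\gamma h}.$$
The exponent of $\delta$ is positive by the choice of $\gamma$. We sum over $\delta$, and then over $B$ by part 4 of proposition 5. •

### 5.3 Proof of Theorem 1

Choose $r$ to minimize $\operatorname{rad}_{1/2}(r)$, and call the minimum $t$. Every open ball of radius $t$ has mass less than $1/2$.

Let $k>q$, so that $k\ge h$. Let $\mathcal G$ be the event that $S_k$ meets $B(r,t)$ and has diameter at least $t$. Its complement has probability at most $3\cdot2^{-k}$.

On $\mathcal G$ we have $L_{St}(S_k^r)\le2L_{St}(S_k)$, and hence $\rho_T(S_k)\le2\rho_T(S_k^r)$. Theorem 8 bounds this part of (1).

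For the complement, sum over the $h$-element sets $I\subseteq\{1,\dots,k\}$ that contain 1. Since $L_{St}$ is monotone,
$$\rho_T(S_k)\le\sum_I\rho_T(\{X_i:i\in I\}).$$
By proposition 9, the $L^{q_1}$ norm of $\rho_T(S_k)$ is $\lesssim k^h$. Hölder's inequality gives
$$E[\rho_T(S_k)^q;\mathcal G^c]\lesssim k^{hq}\,2^{-k(1-q/q_1)}\lesssim1.$$
This proves (1).

Finally, $E[d(X_1,X_2)]$ is at least $t/2$, and it is also at least $(E[d(r,X_1)]-t)/2$. Hence $E[d(r,X_1)]\le4E[d(X_1,X_2)]$. For $k\ge2$ this gives $E[L_{St}(S_k^r)]\le5E[L_{St}(S_k)]$, and the last assertion of theorem 1 follows from theorem 8. For $k\le1$ both sides vanish. •

## 6 Sharpness and Computation

### 6.1 The Range of Moments

The next argument extends the cycle lower bounds of Rabinovich and Raz [9] and of [1] from pairs to larger samples.

**Theorem 10**

Let $V$ consist of $n\ge128$ equally spaced points on a circle, where $n$ is a power of two, with arc distance and uniform $\mu$. For every $k\ge2$ there is $c_k>0$, independent of $n$, such that every spanning tree satisfies $E[\rho_T(S_k)^k]\ge c_k\log n$. Hence (1) fails whenever $2\le k\le q$.

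Proof:

Let the circumference be 1. For a power of two $J$ with $128\le J\le n$, divide $V$ into $J$ equal consecutive blocks, and choose one point from each.

We claim that two cyclically consecutive chosen points have $d_T>1/8$. Take three chosen points that divide the circle into arcs of length at least $1/3-1/64$. Let $w$ be their median in $T$. One of the three arcs is at distance more than $1/8$ from $w$. The tree path between the ends of that arc contains $w$. So does the tree path between two consecutive chosen points of that arc, and this proves the claim.

Average the claim over uniform choices of the points. It follows that with probability at least $J^{-k}$, the sample $X_1$ lies in some block, $X_2,\dots,X_k$ lie in the next block, and $d_T(X_1,X_2)>1/8$. In this event $L_{St}(S_k)\le2/J$. Thus
$$\Pr\{\rho_T(S_k)\ge J/16\}\ge J^{-k}.$$
Summing over $J$ gives the result. •

### 6.2 Finding the Tree

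**Theorem 11**

For fixed $q$, a tree as in theorem 1 can be found in time polynomial in the input size and in $1/\mu_{\min}$, where $\mu_{\min}$ is the smallest mass. In particular, the tree of theorem 2 can be found in polynomial time.

Proof:

The decomposition has polynomially many balls. The radii rejected by the maximal inequality form $O(n^2)$ computable intervals, so thin balls are easy to find. It remains to replace the minimum cost tree of section 3.1 by a local optimum.

Call a number *moderate* if it is at least a fixed power of $\mu_{\min}$, the power depending on $q$. All classes in section 4.1 are at least $\mu_{\min}/2$. So all masses and nonzero distances in a cell are moderate.

We need theorem 3 only when $m,\delta,\lambda$ are moderate powers of two that do not exceed 1:

- Rounding these parameters affects only the constants.
- Property (a) does not depend on $m$ once $m$ is below the smallest mass. In its proof, $t$ need only increase until $s$ falls below that mass.
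- Property (b) was used only for events of positive probability on which the tuple has two distinct nodes. There $\lambda\ge\mu_{\min}^h$, and the diameter bound is moderate.

For a given tree, these parameters lead to polynomially many uses of proposition 4. Each is explicit: the sets needed in step 1 are the intersections of $N_0$ with balls, and the transports of step 3 are maximum flows. Each use compares the tree with a random flow.

We can find an outcome of that flow whose cost is at most the bound on its expectation used in the proof. The grid has at most $|N|+1$ distinct outcomes. The particles are polynomially many, and by concavity their destinations can be fixed one at a time.

Start from the star. Whenever one of these flows is cheaper than the current tree by more than $\kappa$, cancel its cycles as in section 3.1 and continue with the new tree. For moderate $\kappa$ this stops after polynomially many steps, and polynomial precision suffices for the arithmetic.

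At termination every required inequality of proposition 4 holds with an additive error of order $\kappa$, part 3 being multiplied by $s$. All their nonzero right sides are moderate. Choosing $\kappa$ below them changes only the constants. •

## 7 Some Concluding Remarks

For metric lengths, fixing the tree in advance costs only a constant factor on a typical instance, and the designer does not need to know how many points will be present. Larger instances are better behaved: on $k$ points exactly the moments of order less than $k$ can be bounded.

The concavity of the PMST objective was central to the hardness proof in [3]. Here strict concavity is the constructive tool. If a tree separates much nearby mass, an unbiased random exchange of that mass lowers its cost.

Three questions remain. We do not know whether theorem 1 holds when the tree must be a subgraph of a given incomplete graph. Our tree depends on $q$, and one tree might serve all pairs $q<k$. Finally, our constants are large, and we have made no attempt to optimize them.
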